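# When does a diffusion model with frozen noise still sample from the data distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic diffusion sampler draws on two sources of randomness, an initial seed and a noise path. Freezing the path and varying the seed produces a *sample-path measure*. We ask what this measure has in common with the data distribution. It always has the right support, but it loses dimension whenever the data dimension $d$ is not an integer. On the line its dimension is exactly $\max(2d-1,0)$, and in any ambient space it is purely atomic when $d<1/2$. For doubling data we obtain a complete answer. The sample-path measure is equivalent to the data distribution on the rectifiable part of the data, where the manifold hypothesis holds in the sense of geometric measure theory, and is singular to it elsewhere. Moreover, a sample lands in the rectifiable part exactly when a top Lyapunov subspace aligns with the Jacobian of the denoiser at a square-integrable rate. All results allow smooth score errors of any finite size.

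## 1 Introduction

Chandramoorthy and de Clercq [1] study the robustness of generative models by viewing them as random dynamical systems. For a fixed noise path $\Xi$, the reverse diffusion is a flow of diffeomorphisms, which carries the source density to a sample-path measure. They argue, path by path, that infinitesimal learning errors change this measure only on the data support. They also propose a mechanism for robustness: the most sensitive Lyapunov directions align with the data manifold.

This leaves open what the sample-path measure $\mu^\Xi$ looks like at the end of generation. For an exact model, its average over $\Xi$ is the data distribution $\mu$. But a user who fixes the injected noise and searches over seeds sees only one $\mu^\Xi$. Can that user still reach almost every data point? We call the model *pathwise robust* if $\mu^\Xi$ and $\mu$ have the same null sets for almost every $\Xi$. Our contributions are the following.

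**Loss of dimension.** For every compactly supported distribution of dimension $d$ in $\mathbb R^D$, Theorem 3.2 gives
$$2d-D\ \le\ \dim\mu^\Xi\ \le\ d-\min\Big\{\lceil d\rceil-d,\ \big(\sqrt d-\sqrt{\lfloor d\rfloor}\big)^2\Big\}.$$
This determines $\dim\mu^\Xi$ when $D=1$ and when $d$ is close to $D$. If $d<1/2$, almost all seeds lead to a countable set of outputs.

**Pathwise robustness characterizes the manifold hypothesis.** For doubling data, the model is pathwise robust if and only if $\mu$ is a sum of rectifiable measures (Theorem 4.4). Neither a dimension nor a density bound is assumed.

**Alignment is necessary as well as sufficient.** The conditions in [1] are only sufficient. We give a quantitative form of alignment that is equivalent to pathwise robustness for doubling data.

**Finite learning errors.** The score error need not be small in any of these statements.

## 2 Preliminaries: sample-path measures

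Let $\mu$ have compact support $M\subset\mathbb R^D$. For $t\ge0$ put
$$\sigma_t=e^{-t/2},\qquad \rho_t=\mu*\mathcal N(0,\sigma_t^2I),\qquad m_t(y)=y+\sigma_t^2\nabla\log\rho_t(y).$$
Thus $m_t$ is the optimal denoiser. The reverse diffusion with score error $\chi_t/\sigma_t$ is
$$dY_t=\big(m_t(Y_t)+\sigma_t\chi_t(Y_t)-Y_t\big)dt+\sigma_t\,d\Xi_t,\qquad Y_0\sim\rho_0, \tag{1}$$
where $\Xi$ is independent of $Y_0$ and has Wiener law $\mathbb W$. The Ornstein–Uhlenbeck form of the sampler differs by a deterministic change of variables. We assume that $\chi$ and its first two spatial derivatives are continuous, and that
$$|\chi_t|+\sigma_t|\nabla\chi_t|+\sigma_t^2|\nabla^2\chi_t|\le\varepsilon_t,\qquad \varepsilon\text{ nonincreasing},\qquad \int_0^\infty\varepsilon_t^2\,dt<\infty .$$
Any score error bounded in $C^2$ qualifies, with $\varepsilon_t=O(\sigma_t)$.

For fixed $\Xi$, equation (1) defines diffeomorphisms $F^{t,\Xi}$. The **sample-path measure** is
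$$\mu^\Xi=\Phi^\Xi_\sharp\rho_0,\qquad \Phi^\Xi=\lim_{t\to\infty}F^{t,\Xi}.$$
Any other positive source density gives an equivalent measure, so the choice of source does not affect our results.

**The reference process.** Under a law $\mathbb P$, let $X\sim\mu$, and let $z$ be an independent stationary Ornstein–Uhlenbeck (OU) process, $dz=-\frac12z\,dt+dV$. By time reversal [2], $Y_t=X+\sigma_tz_t$ solves (1) with $\chi=0$ and a Brownian motion $W$ in the filtration of $Y$. Set $d\Xi=dW-\chi_t(Y_t)dt$.

By Girsanov's theorem, the law of the sampler (1) is equivalent to that of this process on the whole half-line. In particular, the limit $\Phi^\Xi(Y_0)=X$ exists almost surely, and we may prove all almost sure statements under $\mathbb P$.

**Tangent dynamics.** Write
$$u_t=\frac{m_t(Y_t)-Y_t}{\sigma_t},\qquad C_t=\nabla m_t(Y_t)=\sigma_t^{-2}\operatorname{Cov}(X\mid Y_t)\succeq0 .$$
The Jacobian $J_t=dF^{t,\Xi}(Y_0)$ solves $\dot J=(C_t+\sigma_t\nabla\chi_t-I)J$.

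Itô's formula gives the standard identities of stochastic localization [3]:
$$d\,m_t(Y_t)=\sigma_tC\,dW,\qquad du=(C-I)dW-\tfrac12u\,dt,\qquad d\log\rho_t(Y_t)=u\cdot dW+\tfrac12|u|^2dt .$$
With $\Lambda_t=\log(\sigma_t^D\rho_t(Y_t))+\frac12|u_t|^2$ and $\tau_t=\sigma_t\nabla(\operatorname{div}m_t)(Y_t)$, we obtain
$$d\Lambda=Cu\cdot dW+\big(\tfrac12\operatorname{tr}C^2-\operatorname{tr}C\big)dt,\qquad d\operatorname{tr}C=\tau\cdot dW+\big(\operatorname{tr}C-\operatorname{tr}C^2\big)dt. \tag{2}$$

Throughout, $\langle z\rangle=(1+|z|^2)^{1/2}$, and $P^\perp=I-P$ for a projection $P$. The positive constants $K,c,p$ may change from line to line.

**Remark 2.1 (The support is always right).** Fix a Borel set $S$ with $\mu(S)>0$. Since each $F^{t,\Xi}$ is a diffeomorphism, $\{\mu^\Xi(S)>0\}$ is a tail event of the increments of $\Xi$. It has positive probability, hence probability one. So $\operatorname{supp}\mu^\Xi=M$ almost surely, and the failures described below cannot be detected from the support.

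## 3 Why freezing the noise costs dimension

In this section we assume only that $\mu$ has dimension $d$, meaning that $\log\mu(B(x,r))/\log r\to d$ as $r\to0$ for $\mu$-a.e. $x$.

**Lemma 3.1.** *Almost surely,*
$$\frac1T\int_0^T\operatorname{tr}C_t\,dt\to d,\qquad \frac1T\int_0^T\operatorname{tr}C_t^2\,dt\to d .$$
*Moreover, for all large integers $T$ and all $t\le T$, we have $|z_t|\le T^{1/4}$, and $\sigma_t|\nabla^2m_t|\le KT^{3/2}$ on $B(Y_t,\sigma_t)$.*

*Proof.* Up to sign and contraction of indices, $u_t,C_t,\tau_t$ are conditional cumulants of the standard Gaussian $z_t$ given $Y_t$. All their moments are therefore bounded uniformly in $t$. By Doob's inequality and the Borel–Cantelli lemma, the martingales in (2) are $o(T)$. Likewise $|u_T|^2+\operatorname{tr}C_T=o(T)$ along the integers, and the bound on $z$ holds.

For large $T$,
$$e^{-(|z_T|+1)^2/2}\mu(B(X,\sigma_T))\le(2\pi)^{D/2}\sigma_T^D\rho_T(Y_T)\le\mu(B(X,2T\sigma_T))+e^{-T^2/2}.$$
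Hence $\Lambda_T=-dT/2+o(T)$. The two equations (2) now give both limits along the integers, and monotonicity of the integrals gives them for real $T$.

For $t\le T$ and $y\in B(Y_t,\sigma_t)$, the same lower bound gives $\int e^{-|x-y|^2/2\sigma_t^2}d\mu(x)\ge e^{-KT}$. The posterior third moment of $|x-y|/\sigma_t$ is then $O(T^{3/2})$, and this bounds $\sigma_t\nabla^2m_t(y)$. ∎

Define
$$\psi(d)=\max_{k\in\{0,\dots,D\}}\big[2\min(d,\sqrt{kd})-k\big]=d-\min\Big\{\lceil d\rceil-d,\ \big(\sqrt d-\sqrt{\lfloor d\rfloor}\big)^2\Big\}.$$

**Theorem 3.2 [Dimension of the sample-path measure].** *For almost every $\Xi$, the lower and upper local dimensions of $\mu^\Xi$ lie in $[\max(2d-D,0),\psi(d)]$ at $\mu^\Xi$-a.e. point. In particular, $\mu^\Xi\perp\mu$ if $d\notin\mathbb Z$. If $d<1/2$, then $\mu^\Xi$ is purely atomic.*

*Proof.* Fix $\Xi$ such that Lemma 3.1 holds for almost every seed. Let $Y$ start from such a seed, and let $Y'$ be any solution with the same noise. For large $T$, the scaled difference $v=(Y'-Y)/\sigma_t$ satisfies
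$$|\dot v-A_tv|\le T^2|v|^2\quad\text{when }t\le T,\ |v|<1,\qquad A_t=C_t+\sigma_t\nabla\chi_t-\tfrac12I. \tag{3}$$

*Upper bound.* We adapt the covering argument behind Ruelle's inequality [4]. Fix an integer $h$, put $t_j=jT/h$, and let $U_j$ be the propagator of $\dot v=A_tv$ over $[t_j,t_{j+1}]$. Volume in a $k$-plane with orthogonal projection $P$ grows at the rate
$$\operatorname{tr}(PA_t)\le\min\Big(\operatorname{tr}C_t,\sqrt{k\operatorname{tr}C_t^2}\Big)-\frac k2+D\varepsilon_t .$$
The blocks have length proportional to $T$, so Lemma 3.1 applies to each of them. With Cauchy–Schwarz, it gives for all large $T$ and all $j<h$
$$\max_{0\le k\le D}\log\|\wedge^kU_j\|\le\frac{T\psi(d)}{2h}+\frac T{h^2},\qquad \int_{t_j}^{t_{j+1}}|A_t|\,dt\le a:=\frac{(D+1)T}h .$$
Put $\delta=e^{-4a}$. If $|v_{t_j}|\le\delta$ and $T$ is large, then (3) and Gronwall's inequality give $|v_t|\le2e^a\delta$ throughout the block. Hence
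$$|v_{t_{j+1}}-U_jv_{t_j}|\le4T^3e^{3a}\delta^2\le\delta .$$

Let $G$ be the set of seeds in $B(0,T_0)$ for which these estimates and $|z_T|\le T$ hold for every integer $T\ge T_0$. The $\delta$-neighborhood of the ellipsoid $U_jB(0,\delta)$ can be covered by $K\max_k\|\wedge^kU_j\|$ balls of radius $\delta/2$. Cover the sets $F^{t_j,\Xi}(G)$ inductively by balls of radius $\delta\sigma_{t_j}$ centered in them. At the last step, this covers $\Phi^\Xi(G)$ by
$$K_{h,T_0}\,\delta^{-D}e^{T\psi(d)/2+T/h}$$
balls of radius $2T\sigma_T$. So $\Phi^\Xi(G)$ has upper box dimension at most $\psi(d)+K_D/h$.

As $T_0\to\infty$, the sets $G$ exhaust almost all seeds. A measure carried by countably many sets of upper box dimension at most $s$ has upper local dimension at most $s$ almost everywhere [5, Ch. 10]. Letting $h\to\infty$ proves the upper bound. If $d\notin\mathbb Z$ and $h$ is large, these sets have dimension less than $d$, so they are $\mu$-null.

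*Lower bound.* The density of $F^{T,\Xi}_\sharp\rho_0$ at $Y_T$ is $\rho_0(Y_0)/\det J_T=e^{(D-d)T+o(T)}$. Fix $\epsilon>0$. Let $G$ now be the set of seeds for which this density is at most $e^{(D-d+\epsilon)T}$, and $|z_T|\le T$, for every integer $T\ge T_0$. For every $x$,
$$\rho_0\big(G\cap(\Phi^\Xi)^{-1}B(x,\sigma_T)\big)\le K(T\sigma_T)^De^{(D-d+\epsilon)T}=KT^D\sigma_T^{2d-D-2\epsilon}.$$
Apply the mass distribution principle, then let $T_0\to\infty$ and $\epsilon\to0$. It follows that $\mu^\Xi$ charges no set of Hausdorff dimension below $2d-D$. This is equivalent to the lower bound [5, Ch. 10].

*Atoms.* By (3), with a constant depending on the path,
$$\frac d{dt}\log|v|\le\operatorname{tr}C_t-\tfrac12+\varepsilon_t+K(1+t)^2|v|\qquad\text{while }|v|<1 .$$
If $d<1/2$, the integral of the first three terms over $[0,t]$ is at most $K-ct$. For small $|v_0|$, a continuity argument gives $|v_t|\le e^{K+1-ct}|v_0|$ for all $t$. Thus almost every seed has a neighborhood on which $\Phi^\Xi$ is constant. Countably many such neighborhoods cover these seeds. ∎

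## 4 Alignment as the mechanism for pathwise robustness

**Most sensitive subspaces.** As in [1], choose a $k$-plane $E_0^k$ uniformly and independently of everything else. Let $P_t^k$ be the orthogonal projection onto $E_t^k=J_tE_0^k$. For an exact model, twice the volume growth rate used above is
$$2\operatorname{tr}(P_t^kC_t)-k=\operatorname{tr}C_t^2-\|C_t-P_t^k\|_{HS}^2 .$$
The first term on the right averages to $d$. The second is the amount by which the expansion of seeds falls short of the dimension of the data. This suggests the following quantitative form of alignment, which makes sense even when the data have no tangent spaces.

**Definition 4.1.** A sample path is *aligned* if $\int_0^\infty|C_t-P_t^k|^2dt<\infty$ for some $k\in\{0,\dots,D\}$.

**The rectifiable part.** From now on $\mu$ is *doubling*: for some $K_0$ and $N$,
$$\mu(B(x,\lambda r))\le K_0\lambda^N\mu(B(x,r))\qquad(x\in M,\ r>0,\ \lambda\ge1). \tag{4}$$
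A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. For $k=0$ this means atomic, and for $k=D$ it means having a density. Let $\mathcal R_k$ be a Borel set of maximal measure on which $\mu$ is $k$-rectifiable, and put $\mathcal R=\bigcup_k\mathcal R_k$.

**Conditioning on the output.** To study the output given the noise, we study the noise given the output. Let $Q_x$ be the law of $\Xi$ under $\mathbb P(\cdot\mid X=x)$. Put
$$n_t(z)=\frac{m_t(x+\sigma_tz)-x}{\sigma_t},\qquad b_t(x)=\mathbb E_{z\sim\mathcal N(0,I)}\,n_t(z).$$
Abbreviating $n_t(z_t)$ to $n$, we have $C_t=\nabla n_t(z_t)$ and
$$d\Xi=dV-(n+\chi_t)\,dt,\qquad dn=(\tfrac12I-C)n\,dt+C\,dV. \tag{5}$$
Doubling gives $|n_t(z)|\le K\langle z\rangle$ and $|\nabla n_t(z)|\le K\langle z\rangle^2$ (Appendix A). We need two geometric lemmas, proved in Appendices B and C.

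**Lemma 4.2.** *For $\mu$-a.e. $x\in\mathcal R_k$ there are a square-summable sequence $(\gamma_j)$, a rank-$k$ orthogonal projection $P$, and a Lipschitz path of rotations $R_t$ with the following property. With $\gamma_t=\gamma_{\lfloor t\rfloor}$ and $\Pi_t=R_t^\top PR_t$,*
$$|\dot R_t|\le\gamma_t,\qquad |n_t(z)-\Pi_tz|+|\nabla n_t(z)-\Pi_t|\le\gamma_t\langle z\rangle^p\quad\text{for all }z .$$

**Lemma 4.3.** *For $\mu$-a.e. $x\notin\mathcal R$, $\int_0^\infty|b_t(x)|^2dt=\infty$.*

**Theorem 4.4 [Pathwise robustness, rectifiability and alignment].** *Let $\mu$ be doubling.*

*(a) For almost every $\Xi$, the restrictions of $\mu^\Xi$ and $\mu$ to $\mathcal R$ are equivalent, and their restrictions to $M\setminus\mathcal R$ are mutually singular.*

*(b) Almost surely, the sample path is aligned if and only if $X\in\mathcal R$.*

*Consequently, pathwise robustness, almost sure alignment, and $\mu(\mathcal R)=1$ are equivalent.*

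*Proof.* We condition on $X=x$. In Steps 1–3, $x$ satisfies Lemma 4.2, and we enlarge $\gamma$ so that $\gamma_t\ge\varepsilon_t$. In Steps 4–5, $x$ satisfies Lemma 4.3.

*Step 1: only the tail matters.* The drift of $\Xi$ in (5) is bounded on $[0,T]$, since $M$ is compact. By Girsanov's theorem, the law of $(\Xi|_{[0,T]},z_0)$ is equivalent to the product of Wiener and Lebesgue measure. For fixed $\Xi$, the map $z_0\mapsto z_T$ is a diffeomorphism. By the Markov property,
$$\operatorname{Law}\big(\Xi|_{[0,T]},\,z|_{[T,\infty)}\big)\ \text{ is equivalent to }\ \text{Wiener}\otimes\text{OU}. \tag{6}$$
The increments of $\Xi$ after time $T$ are a function of $z|_{[T,\infty)}$. So if $Q_x\ll\mathbb W$, then $\{dQ_x/d\mathbb W>0\}$ is a tail event up to null sets. The zero–one law then shows that $Q_x$ and $\mathbb W$ are equivalent.

*Step 2: $Q_x\ll\mathbb W$.* In the moving frame $w_t=R_tz_t$, equation (5) becomes
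$$R_t\,d\Xi=dw+(\tfrac12I-P)w\,dt-e_t(w)\,dt, \tag{7}$$
where
$$e_t(w)=\dot R_tR_t^\top w+R_tn_t(R_t^\top w)-Pw+R_t\chi_t(x+\sigma_tR_t^\top w).$$
Lemma 4.2 gives $|e_t|+|\nabla e_t|\le K\gamma_t\langle w\rangle^p$. Since $\int|\dot R_t|^2|w_t|^2dt<\infty$ almost surely, the law of $w$ is absolutely continuous with respect to the OU law. The map $\Xi\mapsto\int R\,d\Xi$ is a bijection that preserves $\mathbb W$.

Let $\theta$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\hat e_t(w)=e_t(w)\,\theta(\gamma_t^{1/2}\langle w\rangle^p)$, so that
$$|\hat e_t|+|\nabla\hat e_t|\le K\min\big(\gamma_t^{1/2},\gamma_t\langle w\rangle^p\big). \tag{8}$$
Let $G_T$ be the event that $\gamma_t^{1/2}\langle z_t\rangle^p\le1$ for all $t\ge T$. Markov's inequality on unit intervals gives $\mathbb P(G_T^c)\le K\sum_{j\ge T}\gamma_j^2\to0$ for integers $T\to\infty$. By (6), it suffices to prove the following for large $T$: if $w$ is a stationary OU process on $[T,\infty)$, then the right side of (7), with $\hat e$ in place of $e$, has a law absolutely continuous with respect to Wiener measure.

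Take a standard Gaussian $\zeta$ in the range of $P^\perp$ and an independent Brownian motion $Z$. Realize $w$ by solving forward in time in the normal directions and backward in the tangent directions:
$$w_t=e^{-(t-T)/2}\zeta+\int_T^te^{-(t-s)/2}P^\perp dZ_s-\int_t^\infty e^{-(s-t)/2}P\,dZ_s .$$
This is a stationary OU process, and $dw+(\frac12I-P)w\,dt=dZ$.

Regard $\omega=(\zeta,\dot Z)$ as white noise on $\mathsf H=\operatorname{ran}P^\perp\oplus L^2([T,\infty);\mathbb R^D)$, and write $w_t=\mathcal G_t\omega$. Then $\mathcal G_t\mathcal G_t^*=I$, and by Young's inequality $h\mapsto(\mathcal G_th)_t$ has norm at most $3$ from $\mathsf H$ to $L^2$. The process we are studying is the second component of $\omega+\Theta(\omega)$, where $\Theta=(0,(-\hat e_t(w_t))_t)$. For large $T$, (8) gives
$$\|\nabla\Theta\|_{\rm op}\le\tfrac12,\qquad \mathbb E\big[\|\Theta\|_{\mathsf H}^2+\|\nabla\Theta\|_{HS}^2\big]=\mathbb E\int_T^\infty\big(|\hat e_t|^2+\|\nabla\hat e_t\|_{HS}^2\big)dt<\infty .$$

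The shift $\Theta$ is not adapted, so we argue as in Ramer's theorem [6]. Project $\Theta$ onto the first $l$ vectors of an orthonormal basis, and condition on the corresponding coordinates of $\omega$. The result $\Theta_l$ is a $\frac12$-Lipschitz map of $\mathbb R^l$. By change of variables and Gaussian integration by parts, the relative entropy of $\omega+\Theta_l$ with respect to $\omega$ is
$$\mathbb E\big[\tfrac12|\Theta_l|^2+\operatorname{tr}\nabla\Theta_l-\log\det(I+\nabla\Theta_l)\big]\le\mathbb E\big[\tfrac12\|\Theta\|_{\mathsf H}^2+\|\nabla\Theta\|_{HS}^2\big].$$
Here we used $|\operatorname{tr}A-\log\det(I+A)|\le\|A\|_{HS}^2$ for $\|A\|_{\rm op}\le\frac12$. Now $\Theta_l\to\Theta$ in $L^2$, and relative entropy is lower semicontinuous. Hence $\omega+\Theta$ has finite relative entropy, and its law is absolutely continuous.

*Step 3: the path is aligned.* A scaled tangent vector $v_t=R_tJ_tv/\sigma_t$ solves $\dot v_t=(P-\frac12I+\nabla e_t(w_t))v_t$. Almost surely, $r_t=|\nabla e_t(w_t)|$ is square integrable and tends to $0$. The slope $s=|P^\perp v_t|/|Pv_t|$ obeys
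$$\dot s\le-s+r_t(1+s)^2 .$$
From the time after which $r_t\le1/20$, the cone $\{s<1\}$ is invariant. Solutions inside it grow exponentially, and solutions that never enter it decay exponentially.

The decaying solutions form a linear subspace that avoids the cone, so its dimension is at most $D-k$. Almost surely $E_0^k$ meets it only at $0$. By compactness of the unit sphere, the whole plane $R_tE_t^k$ eventually lies in the cone. There $\dot s\le-s+4r_t$, so $|P_t^k-\Pi_t|$ is square integrable. By Lemma 4.2, so is $|C_t-\Pi_t|$.

*Step 4: off $\mathcal R$, $Q_x\perp\mathbb W$.* Now $S_T=\int_0^T|b_t|^2dt\to\infty$. Functions of $z_s$ and $z_t$ have correlation at most $e^{-|t-s|/2}$, so
$$\int_0^Tb_t\cdot n\,dt=S_T+O(S_T^{1/2})\quad\text{in }L^2 . \tag{9}$$
By (5) and $\varepsilon\in L^2$, the statistic $S_T^{-1}\int_0^Tb_t\cdot d\Xi_t$ tends to $-1$ in $Q_x$-probability. It tends to $0$ in $\mathbb W$-probability. Along a subsequence both limits hold almost surely, which proves singularity.

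*Step 5: off $\mathcal R$, the path is not aligned.* Fix $k$, and put $P_t=P_t^k$ and $\Delta_t=|C_t-P_t|+\varepsilon_t$. The derivative $\dot P_t$ is the sum of $P_t^\perp(C_t+\sigma_t\nabla\chi_t)P_t$ and its transpose, so $|\dot P_t|\le2\Delta_t$. On $[0,T]$, solve
$$\dot f^+-\tfrac12f^+=b,\quad f^+_T=0,\qquad\qquad \dot f^-+\tfrac12f^-=b,\quad f^-_0=0 .$$
These deterministic functions have supremum and $L^2$ norms at most $2S_T^{1/2}$. For $g=P_tf^++P_t^\perp f^-$, equation (5) gives
$$d(g\cdot n)=b\cdot n\,dt+g\cdot C\,dV+\big[(P_t-C)g+\dot P_t(f^+-f^-)\big]\cdot n\,dt .$$
Integrate over $[0,T]$. The boundary terms and the stochastic integral are $O(S_T^{1/2})$ in $L^2$. The last integral is at most
$$K\Big(\int_0^\infty\Delta_t^2\,dt\Big)^{1/2}\Big(\int_0^T(|f^+|+|f^-|)^2|n|^2dt\Big)^{1/2},$$
and the second factor is $O(S_T^{1/2})$ in $L^2$. So $S_T^{-1}\int_0^Tb\cdot n\,dt\to0$ in probability on the event $\{\Delta\in L^2\}$. By (9), this event is null. Together with Step 3, this proves (b).

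*Step 6: conclusion.* By Section 2, the measure $\mathbb W(d\Xi)\mu^\Xi(dx)$ is equivalent to $\mu(dx)Q_x(d\Xi)$. The latter is equivalent to $\mu\otimes\mathbb W$ over $\mathcal R$, by Steps 1–2, and singular to it over $M\setminus\mathcal R$, by Step 4. Disintegrating with respect to $\Xi$ gives (a). ∎

**Implications for robustness.** The set $\mathcal R$ depends only on the data. Within our class of errors, inaccurate learning can neither destroy pathwise robustness nor create it.

## 5 Related work

We take the sample-path measures, the subspaces $E_t^k$, and the idea of linking alignment to robustness from [1]. There, alignment means orthogonality to the score on the boundary of the support, which differs from Definition 4.1. Pidstrigach [7] used Girsanov's theorem to prove equivalence with the data distribution for the law *averaged* over the noise; see [8] for more on support recovery. Theorem 3.2 shows that such equivalence can fail for almost every individual noise path. Fukumizu et al. [9] analyze terminal Lyapunov exponents of flow matching for data on a manifold. The similarity of trajectories that share their noise is studied in [10, 11, 12]. We know of no earlier determination of the dimension or measure class of $\mu^\Xi$.

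For stationary random dynamical systems, Ledrappier and Young [13] express the dimension of sample measures through Lyapunov exponents, and Le Jan [14] shows that negative exponents force atoms. Theorem 3.2 is a nonstationary counterpart whose bounds depend only on the data. The first limit in Lemma 3.1 is a pathwise form of the link between mean-square error and information dimension [15].

Our geometric lemmas belong to quantitative rectifiability and use theorems of Tolsa [16] and Azzam and Tolsa [17]. The quantity $b_t$ is a nonlinear relative of the center-of-mass coefficient of Mayboroda and Volberg [18] and Villa [19]. The use of analytic sets in Appendix C follows the study of symmetric measures by Mattila and Preiss [20].

## 6 Examples

**Manifolds.** Consider a finite disjoint union of compact $C^1$ submanifolds, possibly of different dimensions, with densities bounded above and below. This measure is doubling and $\mu(\mathcal R)=1$. The model is pathwise robust and almost surely aligned.

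**Cantor sets.** Freezing the noise lowers the dimension of the middle-thirds Cantor measure from $\log2/\log3\approx0.631$ to $\log(4/3)/\log3\approx0.262$. If the contraction ratio is below $1/4$, the output is atomic.

**The Sierpiński carpet.** In the plane, the bounds of Theorem 3.2 coincide for $d\ge1+\sqrt3/2\approx1.866$. The natural measure on the carpet has $d=\log8/\log3\approx1.893$, so $\dim\mu^\Xi=2d-2\approx1.786$.

**Products.** The exact sampler acts coordinatewise on product measures. A product of $D$ Cantor measures, each of dimension $d/D$, therefore has $\dim\mu^\Xi=\max(2d-D,0)$. The lower bound in Theorem 3.2 is thus attained for all $0<d<D$.

## 7 Conclusion and limitations

A frozen noise path always reproduces the support of the data. For doubling data, it reproduces the measure class exactly when the manifold hypothesis holds, and alignment of Lyapunov subspaces detects this along individual trajectories.

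**Limitations.** The results concern the continuous-time sampler run to zero noise, with errors controlled in $C^2$. Theorem 4.4 assumes doubling. We do not know the optimal upper bound in Theorem 3.2 for every $d>1$.

## Appendix A: Blow-ups of doubling measures

Let $\mathcal D$ be the set of Radon measures $\nu$ that satisfy (4) on their support, with $0\in\operatorname{supp}\nu$ and $\int e^{-|\xi|^2/2}d\nu=1$. By (4),
$$\nu(B(0,r))\le Kr^N\quad(r\ge1),\qquad \nu(B(\xi,r))\ge c\,(r/\langle\xi\rangle)^N\quad(\xi\in\operatorname{supp}\nu,\ r\le1). \tag{10}$$
Condition (4) passes to weak limits, so $\mathcal D$ is weakly compact. For $\xi$ in the support, let $\nu_{\xi,r}\in\mathcal D$ be the normalized image of $\nu$ under $y\mapsto(y-\xi)/r$. Define $\mu_{x,r}$ in the same way.

Let $\pi_z(d\xi)\propto e^{-|z-\xi|^2/2}\nu(d\xi)$ be the posterior, with mean $n(z)$ and covariance $C=\nabla n$. Put $u(z)=n(z)-z$ and $b=u*\varphi$, where $\varphi$ is the standard Gaussian density. For $\nu=\mu_{x,\sigma_t}$, we recover $n=n_t$ and $b(0)=b_t(x)$.

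Fix $q=2N+5$. Uniformly on $\mathcal D$,
$$\int|\xi|^jd\pi_z\le K_j\langle z\rangle^j,\qquad \pi_z(d\xi)\le K\langle z\rangle^p\langle\xi\rangle^{-q}\nu(d\xi). \tag{11}$$
Indeed, the normalizing constant is at least $ce^{-(|z|+1)^2/2}$. So $d\pi_z/d\nu\le Ke^{-|\xi|^2/8}$ for $|\xi|\ge8\langle z\rangle$. For other $\xi$ in the support, bound the normalizing constant from below using the ball $B(\xi,1/\langle z\rangle)$ and (10). This gives $d\pi_z/d\nu\le K\langle z\rangle^{2N}$.

It follows that $n$, $b$ and their derivatives are jointly continuous in $(\nu,z)$, with uniform polynomial bounds in $z$.

## Appendix B: Proof of Lemma 4.2

Let $\lambda_t$ be the image of $\sigma_t^{-k}\mu$ under $y\mapsto(y-x)/\sigma_t$. Let $\mathrm d_r(\lambda,\ell)$ be the supremum of $\int f\,d(\lambda-\ell)$ over $1$-Lipschitz $f$ supported in $B(0,r)$. At a.e. $x\in\mathcal R_k$, the measures $\lambda_t$ converge to a positive multiple of $\mathcal H^k$ on a $k$-plane [21, Ch. 16].

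Tolsa [16, Lemma 2.1] proves the following for any finite measure, at $\mathcal H^k$-a.e. point of any $k$-dimensional Lipschitz graph. There are $a_j\ge0$ and affine $k$-planes $L_j$ such that, with $\ell_j=a_j\mathcal H^k|_{L_j}$, the numbers
$$\alpha_j=\mathrm d_1(\lambda_j,\ell_j)$$
are square summable. This applies at a.e. $x\in\mathcal R_k$ when $0<k<D$. For $k=D$, apply it in $\mathbb R^{D+1}$. Testing against a bump function times the distance to $\mathbb R^D$ shows that $L_j$ may be replaced by $\mathbb R^D$. For $k=0$, take $L_j=\{0\}$ and $a_j=\mu(B(x,\sigma_j))$. Then $\alpha_j\le\sigma_j^{-1}\int_{B(x,\sigma_j)}|y-x|\,d\mu$, which is summable.

**Comparing scales.** The $a_j$ converge to a positive limit, and the $L_j$ converge to the tangent plane. The flat measures $a_j\mathcal H^k|_{\sqrt eL_j}$ and $\ell_{j+1}$ are within $K(\alpha_j+\alpha_{j+1})$ in $\mathrm d_1$. Test against a bump times the distance to $L_{j+1}$, and then against a bump. This shows that the two planes, inside the unit ball, and the two constants differ by at most $K(\alpha_j+\alpha_{j+1})$.

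In particular, the bounded sequence $h_j=\operatorname{dist}(0,L_j)$ satisfies $\sqrt e\,h_j\le h_{j+1}+K(\alpha_j+\alpha_{j+1})$, so it is square summable. After enlarging $(\alpha_j)$ within $\ell^2$, we may assume that the $L_j$ are linear, that $\inf a_j>0$, and that consecutive projections and constants differ by at most $\alpha_j$.

The sequence $\gamma_j=\sigma_j+\sum_{i\le j}e^{-(j-i)/2}\alpha_i$ is square summable. Telescoping over the scales between $\sigma_t$ and $r\sigma_t$ gives
$$\mathrm d_r(\lambda_t,\ell_j)\le K\gamma_jr^{k+2}\qquad(r\ge1,\ j=\lfloor t\rfloor). \tag{12}$$
The term $\sigma_j$ accounts for radii with $r\sigma_t\ge1$.

**Comparing posteriors.** Fix $t$ and $z$. Let $\Pi$ project onto $L_j$, and put $r=8\langle z\rangle$. We may assume that $\gamma_j\langle z\rangle^p$ is small for a large fixed $p$, since otherwise (11) gives the required bound with a larger $p$.

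The support of $\lambda_t$ then lies in $S=\{|\Pi^\perp\xi|\le1/r\}\cup\{|\xi|\ge r\}$. Otherwise a tent function of radius $1/r$, together with (10) and (12), would give $cr^{-2N-1}\le K\gamma_jr^{k+2}$.

The function $g(\xi)=\exp(z\cdot\xi-\frac12|\xi|^2-\frac12|\Pi z|^2)$ is at most $K$ on the $1/r$-neighborhood of $S$, and at most $e^{-|\xi|^2/4}$ for $|\xi|\ge r/2$. Cut it off outside that neighborhood and apply (12) with a dyadic partition of unity. The integrals of $g$, $\xi g$ and $\xi\xi^\top g$ against $\lambda_t$ and $\ell_j$ then differ by at most $K\gamma_j\langle z\rangle^p$. The measure $g\ell_j$ has mass $a_j(2\pi)^{k/2}$, mean $\Pi z$ and covariance $\Pi$. Hence
$$|n_t(z)-\Pi z|+|\nabla n_t(z)-\Pi|\le K\gamma_j\langle z\rangle^p .$$
Finally, rotate $L_j$ to $L_{j+1}$ during $[j,j+1]$ at speed at most $K\alpha_j$, and multiply $\gamma$ by a constant. ∎

## Appendix C: Proof of Lemma 4.3

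Let $\Gamma\subset M$ be a compact set on which $\int_0^\infty|b_t(x)|^2dt$ is bounded. By inner regularity, it suffices to show that $\mu(\Gamma\setminus\mathcal R)=0$.

Put $\Gamma_t=\{y\in M:\operatorname{dist}(y,\Gamma)\le\sigma_t\}$. For a continuous function $a$ on $\mathcal D$, write
$$a(x,t)=a(\mu_{x,\sigma_t}),\qquad \bar a(\nu)^2=\int a(\nu_{\xi,1})^2\langle\xi\rangle^{-q}d\nu(\xi).$$
By (4), for $y\in M$,
$$\int_{\Gamma_t}\frac{\langle(x-y)/\sigma_t\rangle^{-q}}{\mu(B(x,\sigma_t))}\,d\mu(x)\le K\big\langle\operatorname{dist}(y,\Gamma)/\sigma_t\big\rangle^{-1}.$$
Fubini's theorem then gives
$$\int_{\Gamma_t}\bar a(x,t)^2d\mu\le K\int_{\Gamma_t}a(x,t)^2d\mu+K\|a\|_\infty^2\int_{M\setminus\Gamma_t}\frac{\sigma_t\,d\mu(y)}{\operatorname{dist}(y,\Gamma)}. \tag{13}$$
The last term is integrable in $t$.

**Step 1: averaging.** Let $y\in\Gamma_t$, and let $y^*$ be a nearest point of $\Gamma$. Since $b$ is uniformly Lipschitz on the unit ball,
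$$|b_t(y)|\le|b_t(y^*)|+K\operatorname{dist}(y,\Gamma)/\sigma_t .$$
So $\int\!\int_{\Gamma_t}|b_t|^2d\mu\,dt<\infty$. By (13), the same holds for $\bar b(\nu)^2=\int|b(\xi)|^2\langle\xi\rangle^{-q}d\nu$.

Thus $\bar b(x,\cdot)\in L^2$ for a.e. $x\in\Gamma$. This function is uniformly continuous, by compactness of $\mathcal D$, so it tends to $0$. Every tangent measure at such an $x$ therefore has $b=0$ on its support.

**Step 2: improvement of flatness.** Let
$$\beta_k(\nu)^2=\min_L\int\operatorname{dist}(\xi,L)^2\langle\xi\rangle^{-q}d\nu,$$
where $L$ ranges over affine $k$-planes. Minimizers stay within bounded distance of $0$, and $\beta=\beta_k$ is continuous on $\mathcal D$. Let $\Pi$ be the projection onto a minimizer $L$, with linear part $P$. By (11) and Cauchy–Schwarz, for unit vectors $v$ normal to $L$,
$$|n-\Pi n|+(\operatorname{tr}P^\perp C)^{1/2}+|CP^\perp|+|\partial_vC|\le K\beta\langle z\rangle^p. \tag{14}$$

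Put $f(\xi)=\xi-\Pi\xi$ and $h=(f\circ n)*\varphi=f+P^\perp b$. By (14), $h$ has $C^2$ norm at most $K\beta$ on the unit ball. If $\beta$ is small, the zero set of $f(\xi)-h(0)-\nabla h(0)\xi$ is a $k$-plane $L'$, and
$$\operatorname{dist}(\xi,L')\le2|b(\xi)|\mathbf 1_{|\xi|\le1}+K\beta|\xi|^2+2|f(\xi)|\mathbf 1_{|\xi|>1}.$$
Use $L'/r$ as a competitor for $\nu_{0,r}$, whose normalizing factor is at most $Kr^{-N}$. For $r<1$ this gives
$$\beta(\nu_{0,r})\le K_r\bar b(\nu)+K\big(r+r^{(q-N-2)/2}\big)\beta(\nu).$$
Fixing $r$ small, we obtain
$$\beta(\nu_{0,r})\le\tfrac12\beta(\nu)+K\bar b(\nu)\quad\text{whenever }\beta(\nu)\le c. \tag{15}$$

Let $k=k(x)$ be the least integer with $\liminf_t\beta_k(x,t)=0$; it exists because $\beta_D=0$. Iterate (15) from a late time at which $\beta$ is small. Since $\beta$ changes by a bounded factor over bounded time intervals, $\beta(x,t)\to0$. Squaring and integrating (15) now gives $\beta(x,\cdot)\in L^2$.

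**Step 3: tangent measures are flat.** We use a theorem of Preiss [21, Thm. 14.16]: at a.e. $x$, every tangent measure of a tangent measure, taken at any point of its support, is again a tangent measure of $\mu$ at $x$.

Let $\nu\in\mathcal D$ be a tangent measure at $x$. By Step 2 it lies in a $k$-plane $L$, on which $b$ is real analytic. Suppose that a component of $b|_L$ is not identically zero. Choose a point of $\operatorname{supp}\nu$ at which its order of vanishing is least. A derivative of one order lower vanishes on $\operatorname{supp}\nu$ and has nonzero gradient at that point. Near that point, the support lies in a smooth hypersurface of $L$. Blowing up there gives a tangent measure in a $(k-1)$-plane, which contradicts the choice of $k$.

So $b|_L=0$. Gaussian convolution is injective on tempered distributions, so $u|_L=0$. Then $\nu*\varphi$ is constant on $L$, and $\nu$ is a multiple of $\mathcal H^k|_L$. Write $\mathcal F_k\subset\mathcal D$ for the set of such measures.

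By Egorov's theorem and inner regularity, we may shrink $\Gamma$ so that $k$ is constant, $\int\beta^2dt$ is bounded, and $\mu_{x,\sigma_t}$ approaches $\mathcal F_k$ uniformly for $x\in\Gamma$. The approach is then uniform for $x\in\Gamma_t$ as well. Since $\beta(y,t)\le K\beta(y^*,t)$ on $\Gamma_t$, Step 1 gives
$$\int_0^\infty\!\int_{\Gamma_t}(\beta^2+\bar b^2)\,d\mu\,dt<\infty. \tag{16}$$

**Step 4: a local quantity controls the denoiser.** Define
$$\kappa(\nu)=\max_{|z|\le\sqrt D+3}\big(|Cu|+|C-C^2|\big),\qquad \eta=\bar\kappa+\beta .$$
We claim that, for $\nu$ near $\mathcal F_k$ and all $z$,
$$|n(z)-\Pi z|+|C(z)-P|\le K\eta\langle z\rangle^p. \tag{17}$$
By (14), it suffices to treat $z\in L$. By (11), we may assume that $\eta'=\eta\langle z\rangle^p$ is small, with $p$ large.

Move along the segment from $\Pi0$ to $z$. Since $\nu$ is nearly flat, the conditions
$$|C-P|<\tfrac14,\qquad \operatorname{dist}(\cdot,\operatorname{supp}\nu)<\sqrt D+2$$
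hold at the start. While they hold, we may average $\kappa(\nu_{\xi,1})$ over the unit ball around a nearest point of the support. With (10), this gives $|Cu|+|C-C^2|\le K\eta'$.

The matrix $C+P^\perp$ is within $\frac14$ of $I$, and
$$(C+P^\perp)(I-C)P=(C-C^2)P-P^\perp CP .$$
Together with (14), this gives $|C-P|\le K\eta'$. On $L$ we have $P^\perp u=n-\Pi n$, so the bound on $Cu$ also gives $|u|\le K\eta'$. Finally,
$$\operatorname{dist}(\cdot,\operatorname{supp}\nu)^2\le|u|^2+\operatorname{tr}C\le D+1 .$$
Both conditions therefore persist along the whole segment, which proves (17).

**Step 5: summing the local quantity.** For each $\epsilon>0$, we claim that on some neighborhood of $\mathcal F_k$,
$$\kappa(\nu_{0,\sqrt2})\le\epsilon\,\bar\kappa(\nu)+K_\epsilon\big(\beta(\nu)+\bar b(\nu)\big). \tag{18}$$
Suppose not. Then there are $\nu_i$ converging to a flat measure on a plane $L_\infty$, with
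$$\kappa_i:=\kappa((\nu_i)_{0,\sqrt2})>\epsilon\,\bar\kappa(\nu_i)+i\big(\beta(\nu_i)+\bar b(\nu_i)\big).$$
By (17), a subsequence of $e_i=(n_i-\Pi_i)/\kappa_i$ converges locally uniformly, with a common polynomial bound, to a function $e$. By (14), $e$ is constant in directions normal to $L_\infty$.

The function $\kappa_i(e_i*\varphi)(\xi)=b_i(\xi)+\xi-\Pi_i\xi$ has norm $o(\kappa_i)$ in $L^2(\langle\xi\rangle^{-q}\nu_i)$. So $e*\varphi$ vanishes on $L_\infty$, hence everywhere, and $e=0$.

Put $\varrho_1=\nu_i*\varphi$ and $\varrho_2=\varrho_1*\varphi$. Convolving the identity $\nabla\varrho_1=(\kappa_ie_i-(z-\Pi_iz))\varrho_1$ with $\varphi$ gives
$$(I+P_i^\perp)\nabla\log\varrho_2+(z-\Pi_iz)=\kappa_i\,\frac{(e_i\varrho_1)*\varphi}{\varrho_2}=o(\kappa_i)\quad\text{in }C^1_{\rm loc}.$$
The function $u$ associated with $(\nu_i)_{0,\sqrt2}$ is $\sqrt2\,(\nabla\log\varrho_2)(\sqrt2z)$. It therefore equals $\Pi_i'z-z+o(\kappa_i)$ in $C^1_{\rm loc}$, where $\Pi_i'$ projects onto $L_i/\sqrt2$. This gives $\kappa_i=o(\kappa_i)$, a contradiction.

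Let $I(t)=\int_{\Gamma_t}\kappa(x,t)^2d\mu$, which is a bounded function. Note that $\int\mu(\Gamma_{t-\log2}\setminus\Gamma_t)\,dt\le\log2$. For $\epsilon$ small, (13), (16) and (18) give
$$I(t-\log2)\le\tfrac12I(t)+G(t)$$
for large $t$, with $G$ integrable. Hence $I$ is integrable. By (13) again, $\eta(x,\cdot)\in L^2$ for a.e. $x\in\Gamma$.

**Step 6: density and rectifiability.** For any rank-$k$ orthogonal projection $P$, equation (2) can be written as
$$d\big(\Lambda_t+\tfrac k2t\big)=Cu\cdot dW+\big(\tfrac12\|C-P\|_{HS}^2-\operatorname{tr}P^\perp C\big)dt .$$
On $\{X\in\Gamma\}$ and for large $t$, (14) and (17) bound $|Cu|^2$ and the absolute value of the drift by $K\eta(X,t)^2\langle z_t\rangle^p$. This is almost surely integrable, because $z$ is independent of $X$. So $\Lambda_t+kt/2$ converges almost surely on that event.

By (10) and (11),
$$\Lambda_t+\tfrac k2t=\log\frac{\mu(B(X,\sigma_t))}{\sigma_t^k}+O(\langle z_t\rangle^2).$$
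Given $X=x$, the logarithm is deterministic and bounded in probability, so it is bounded. Thus $\mu(B(x,r))\asymp r^k$ as $r\to0$, for a.e. $x\in\Gamma$. This finishes the cases $k=0$ and $k=D$.

For $0<k<D$, Azzam and Tolsa [17, Thm. 1.1] prove that a finite measure $\lambda$ is $k$-rectifiable if, at $\lambda$-a.e. $x$,
$$0<\limsup_{r\to0}\frac{\lambda(B(x,r))}{r^k}<\infty,\qquad \int_0^1\inf_L\int_{B(x,r)}\frac{\operatorname{dist}(y,L)^2}{r^{k+2}}\,d\lambda(y)\,\frac{dr}r<\infty .$$
Both conditions hold for $\lambda=\mu|_\Gamma$, by the density bounds, the Lebesgue density theorem and $\beta(x,\cdot)\in L^2$. ∎
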